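\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf A Short Proof of the Central Limit Theorem for\\ Panel Experiments with Population Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a panel experiment with $n$ units, $T$ periods and no carryover effects. Han, Bojinov and Basse showed that the Horvitz--Thompson estimator of the average temporal exposure contrast is asymptotically normal when $\min\{d_n^2,n\}=o(\sqrt{nT})$, where $d_n$ bounds the degrees of the dependency graphs of the exposures. Their proof combines a bound from Stein's method with the Lindeberg--Feller theorem. This note replaces both by one inequality for the moment generating function, proved from the mean value theorem and a comparison of two positive weights. The whole proof takes about a page, has a single error term, and quotes only the continuity theorem for moment generating functions. The same inequality gives their central limit theorems with carryover effects.
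\end{abstract}

\section{Introduction}

Confidence intervals for randomized experiments usually rest on a central limit theorem. When the treatment of one unit can change the outcome of another, the terms of the estimator are dependent, and the classical theorems no longer apply. For experiments with a single period, \citet{aronow} and \citet{chin} describe this dependence by a graph and obtain normality from results proved by Stein's method.

For panel experiments, \citet{han} showed that repeated randomization can compensate for extensive interference. Their main result, Theorem~3,\footnote{We use the numbering of the revised paper. This result is Theorem~4 in the first arXiv version.} gives asymptotic normality when $\min\{d_n^2,n\}=o(\sqrt{nT})$. They treat the two terms of the minimum separately. The term $n$ is handled by the Lindeberg--Feller theorem. The term $d_n^2$ is handled by a bound quoted from \citet{ross}, whose proof solves Stein's equation, bounds the derivatives of the solution, and estimates the variance of a quadratic form in the summands.

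The probability literature offers other routes. The shortest version of Stein's argument that we know deletes first the neighborhood of a vertex and then that of an adjacent pair. This idea is due to \citet{bkr}, and \citet{vershynin} gives a concise account. It avoids the quadratic form, but keeps Stein's equation, the regularity estimates and several Taylor remainders. \citet{tikhomirov} and \citet{bolthausen} use a differential equation for the characteristic function, again with several remainders. \citet{janson} bounds cumulants of every order by counting connected tuples, and then appeals to the method of moments. His criterion allows larger degrees than $d_n^2=o(\sqrt{nT})$, although it does not cover, for instance, unrestricted interference with $T\approx n\log n$.

Closest to this note is work on tail probabilities, where Stein-type identities are combined with real exponentials \citep{chatterjee,raic}. In particular, \citet[Lemma~3.1]{cai} use the two deletions to show that the logarithm of the moment generating function is nearly quadratic. They allow unbounded summands, and they estimate several remainders through moment bounds under tilted measures. Applied with only a uniform bound on the summands, their estimate requires $n^3=o(T)$ when interference is unrestricted, whereas the theorem asks for $n=o(T)$.

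We take the two deletions from \citet{bkr}. Our starting identity, \eqref{eq:derivative} below, appears in integral form in \citet{cai} and, for general test functions, in mean value form in \citet[Lemma~6]{janisch}. The simplification is in the next step. We divide by the moment generating function and compare each resulting weight, \emph{as a ratio}, with a positive weight of mean one that is independent of the pair it multiplies. Independence then evaluates both the main term and the bound on the error. This removes the need for Stein's equation, cumulants, second-order expansions, and estimates of third or fourth moments. Because the error is measured by second moments, one inequality covers both terms of the minimum.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:pure} states the theorem and explains the argument, Section~\ref{sec:mixed} allows carryover effects, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the complete proofs. Appendix~\ref{app:examples} gives examples that settle how the hypotheses must be read.

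\section{Setup}\label{sec:setup}

\subsection{Assignments}

Unit $i\in\{1,\dots,n\}$ receives the assignment $W_{i,t}\in\{0,1\}$ in period $t\in\{1,\dots,T\}$, and $W_{1:n,t}$ collects the assignments of period $t$. Potential outcomes are fixed, so all probabilities refer to the design. The design is \emph{temporally independent} if $W_{1:n,1},\dots,W_{1:n,T}$ are mutually independent.

\subsection{Potential outcomes and exposures}

The exposure $H_{i,t}$ is a known function of the assignments up to period $t$. It is properly specified, meaning that the observed outcome is $Y_{i,t}=Y_{i,t}(H_{i,t})$ for fixed numbers $Y_{i,t}(h)$. We write $\pi_{i,t}(h)=\mathbb{P}(H_{i,t}=h)$. There is \emph{pure population interference}, or no carryover, if each $H_{i,t}$ is a function of $W_{1:n,t}$ alone.

\subsection{Causal effects and estimation}

Fix two exposures $k$ and $k'$. The temporal exposure contrast and its Horvitz--Thompson estimator are
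\[
\tau_t=\frac1n\sum_{i=1}^n\{Y_{i,t}(k)-Y_{i,t}(k')\},\qquad
\hat\tau_t=\frac1n\sum_{i=1}^n\left\{\frac{\mathbf 1(H_{i,t}=k)}{\pi_{i,t}(k)}-\frac{\mathbf 1(H_{i,t}=k')}{\pi_{i,t}(k')}\right\}Y_{i,t}.
\]
Averaging over $t$ gives the average temporal exposure contrast $\bar\tau$ and its estimator $\hat{\bar\tau}$. We put $\sigma_{n,t}^2=\Var(\sqrt n\,\hat\tau_t)$. The estimation error is $\hat\tau_t-\tau_t=n^{-1}\sum_iD_{i,t}$, where
\begin{equation}\label{eq:D}
D_{i,t}=\left\{\frac{\mathbf 1(H_{i,t}=k)}{\pi_{i,t}(k)}-1\right\}Y_{i,t}(k)
-\left\{\frac{\mathbf 1(H_{i,t}=k')}{\pi_{i,t}(k')}-1\right\}Y_{i,t}(k')
\end{equation}
is a function of $H_{i,t}$ with mean zero.

\section{Population interference without carryover effects}\label{sec:pure}

\subsection{Assumptions}

We use the standard notion of a dependency graph \citep{janson,baldi}.

\begin{definition}[Dependency graph]\label{def:graph}
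A graph on a finite set $V$ is a dependency graph for $(X_a)_{a\in V}$ if $(X_a)_{a\in A}$ and $(X_b)_{b\in B}$ are independent whenever $A,B\subseteq V$ are disjoint and no edge joins them.
\end{definition}

Let $d_n$ be an integer such that, for every $t\le T$, the exposures $H_{1,t},\dots,H_{n,t}$ have a dependency graph of maximal degree at most $d_n$. The complete graph always qualifies, so this is no restriction in itself. The positive constants $M$, $\eta$ and $c$ below do not depend on $n$ or $T$.

\begin{assumption}[Bounded potential outcomes]\label{as:bounded}
$|Y_{i,t}(h)|\le M$ for all $i,t$ and $h\in\{k,k'\}$.
\end{assumption}

\begin{assumption}[Overlap]\label{as:overlap}
$\pi_{i,t}(h)\ge\eta$ for all $i,t$ and $h\in\{k,k'\}$.
\end{assumption}

\begin{assumption}[Nondegenerate average variance]\label{as:variance}
$T^{-1}\sum_{t=1}^T\sigma_{n,t}^2\ge c$.
\end{assumption}

For a limit statement, these assumptions need only hold from some point of the sequence of experiments onward.

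\begin{remark}\label{rem:reading}
\citet{han} word some hypotheses more loosely than their proof uses them. They describe temporal independence and the dependency graph through pairs of variables. They define $d_n$ by a limit superior over $t$ when $T$ is not fixed, and they state the variance bound for each $t$ separately. Their proof uses joint independence, a degree bound valid in all periods, and one variance constant for all periods. We follow the proof, except that we need the variance bound only on average. Appendix~\ref{app:examples} shows that the theorem is false under each of the looser readings.
\end{remark}

\subsection{The central limit theorem}

\begin{theorem}\label{thm:main}
Consider a temporally independent design with pure population interference that satisfies Assumptions~\ref{as:bounded}--\ref{as:variance}. Let
\[
Z=\frac{\sqrt{nT}\,(\hat{\bar\tau}-\bar\tau)}{\sqrt{\frac1T\sum_{t=1}^T\sigma_{n,t}^2}},\qquad
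\beta=\frac{2M}{\eta\sqrt c},\qquad
\delta=\frac{\min\{\beta^3(d_n+1)^2,\ \beta n\}}{\sqrt{nT}}.
\]
Then, for every real $\theta$,
\begin{equation}\label{eq:main}
\left|\log\E e^{\theta Z}-\frac{\theta^2}{2}\right|\le\frac{\theta^2}{2}\left(e^{4|\theta|\delta}-1\right).
\end{equation}
Consequently $Z\xrightarrow{d}\mathcal N(0,1)$ along any sequence of experiments with $nT\to\infty$ for which
\begin{equation}\label{eq:rate}
\frac nT\to0\qquad\text{or}\qquad\frac{\min\{d_n^2,n\}}{\sqrt{nT}}\to0.
\end{equation}
\end{theorem}

With $n\to\infty$ and $T=T(n)$, this gives Theorem~3 of \citet{han}. Fixing $T$ gives their Theorem~1, fixing $n$ gives their Theorem~2, and taking $T=1$ gives their Theorem~7 for standard experiments.

To see why the theorem holds, write $Z$ as a sum of centered terms $X_a$. Its variance, which is one, is the sum of $\E[X_aX_b]$ over neighboring pairs. The derivative of $\log\E e^{\theta Z}$ is $\theta$ times the same sum, with a positive weight inserted in each expectation. Deleting the terms near $a$ and $b$ changes that weight by a factor close to one, and leaves a weight of mean one that is independent of $X_aX_b$. Such a weight has no effect on the expectation, so the derivative is close to $\theta$. The two terms in $\delta$ come from two choices of summands: single observations, or totals over a period.

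\section{Population interference with carryover effects}\label{sec:mixed}

When exposures depend on past assignments, the periods need not be independent. The argument for single observations still applies. For a set $\mathcal I$ of $N$ pairs $(i,t)$, let $D_{\mathcal I}=\sum_{(i,t)\in\mathcal I}D_{i,t}$. Then $D_{\mathcal I}/N$ is the error of the Horvitz--Thompson estimator of the contrast averaged over $\mathcal I$.

\begin{proposition}\label{prop:mixed}
Suppose that Assumptions~\ref{as:bounded} and~\ref{as:overlap} hold, that $\Var(D_{\mathcal I})\ge cN$, and that $(H_{i,t})_{(i,t)\in\mathcal I}$ has a dependency graph of maximal degree at most $q-1$. If $q^4/N\to0$, then $D_{\mathcal I}/\sqrt{\Var(D_{\mathcal I})}\xrightarrow{d}\mathcal N(0,1)$. Such a graph exists in each of the following cases.
\begin{enumerate}
\item[(i)] $\mathcal I$ is a single period and $d_n=o(n^{1/4})$, with $n\to\infty$.
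\item[(ii)] $\mathcal I$ is the whole panel, the exposure paths $(H_{i,1},\dots,H_{i,T})$ form an $s$-dependent sequence in $i$ with $s\ge1$, and $s^4T^3=o(n)$.
\item[(iii)] $\mathcal I$ is a whole panel of $n$ groups of $r$ units, and $r^3=o(nT)$. Assignments are independent across groups and periods, and each exposure at time $t$ depends only on its own group's assignments at times $t-1$ and $t$.
\end{enumerate}
\end{proposition}

These cases give Theorems~4, 5 and~6 of \citet{han}, with the independence hypotheses again stated as their proofs use them. They derive the last two from the theorem of \citet{romano}, under the stronger conditions $s^5T^4=o(n^{1-\alpha})$ for some $\alpha\in(0,1)$, and $r^4=o(nT)$. The better rates also follow from the criterion of \citet{janson}. Our point is that they need no tool beyond the one used for Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

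All seven central limit theorems of \citet{han} follow from one elementary inequality. The argument uses boundedness in an essential way, through Assumptions~\ref{as:bounded} and~\ref{as:overlap}. It controls the moment generating function and does not give a Berry--Esseen bound. For such bounds, and for unbounded summands, see \citet{janisch} and \citet{cai}.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

The only result we quote is the continuity theorem of \citet{curtiss}: if $\E e^{\theta Z_j}\to e^{\theta^2/2}$ for every real $\theta$, then $Z_j\xrightarrow{d}\mathcal N(0,1)$.

In a graph, write $a\sim b$ when $a$ and $b$ are equal or adjacent. The sum $\sum_{a\sim b}$ runs over all such ordered pairs.

\begin{lemma}\label{lem:mgf}
Let $(X_a)_{a\in V}$ be mean-zero random variables with a dependency graph, and suppose that $S=\sum_aX_a$ has variance one. Let $L$ be a constant with $\sum_{b:\,b\sim a}|X_b|\le L$ for every $a$, and let $Q=\sum_{a\sim b}\E|X_aX_b|$. Then, for every real $\theta$,
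\[
\left|\log\E e^{\theta S}-\frac{\theta^2}{2}\right|\le\frac{\theta^2}{2}\left(e^{4|\theta|LQ}-1\right).
\]
\end{lemma}

\begin{proof}
Put $m(\theta)=\E e^{\theta S}$ and $U_a=\sum_{b:\,b\sim a}X_b$. Since $X_a$ has mean zero and is independent of $S-U_a$,
\begin{align}
1&=\sum_a\E[X_aS]=\sum_{a\sim b}\E[X_aX_b],\label{eq:variance}\\
m'(\theta)&=\sum_a\E\big[X_a\big(e^{\theta S}-e^{\theta(S-U_a)}\big)\big]
=\theta\sum_{a\sim b}\E\big[X_aX_b\,e^{\theta\xi_a}\big].\label{eq:derivative}
\end{align}
Here $\xi_a$ is the point between $S-U_a$ and $S$ given by the mean value theorem, with $\xi_a=S$ if $\theta U_a=0$.

Fix $a\sim b$. Let $R$ be the sum of the $X_u$ with $u\not\sim a$ and $u\not\sim b$. The weight $\rho=e^{\theta R}/\E e^{\theta R}$ is positive, has mean one, and is independent of $(X_a,X_b)$. Both $S$ and $S-U_a$ are within $2L$ of $R$, and hence so is $\xi_a$. The ratios $e^{\theta\xi_a}/e^{\theta R}$ and $\E e^{\theta R}/m(\theta)$ therefore lie between $e^{-2|\theta|L}$ and $e^{2|\theta|L}$. Multiplying them gives
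\[
\left|\frac{e^{\theta\xi_a}}{m(\theta)}-\rho\right|\le\big(e^{4|\theta|L}-1\big)\rho .
\]
By independence, $\E[X_aX_b\,\rho]=\E[X_aX_b]$ and $\E[|X_aX_b|\,\rho]=\E|X_aX_b|$. Thus
\[
\left|\frac{\E[X_aX_b\,e^{\theta\xi_a}]}{m(\theta)}-\E[X_aX_b]\right|\le\big(e^{4|\theta|L}-1\big)\E|X_aX_b| .
\]
Summing over $a\sim b$ and using \eqref{eq:variance} and \eqref{eq:derivative}, we obtain
\[
\left|\frac{m'(\theta)}{m(\theta)}-\theta\right|\le|\theta|\,Q\big(e^{4|\theta|L}-1\big)\le|\theta|\big(e^{4|\theta|LQ}-1\big).
\]
The last step is Bernoulli's inequality, since $Q\ge1$ by \eqref{eq:variance}. Integrating from $0$ to $\theta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:D} and Assumptions~\ref{as:bounded} and~\ref{as:overlap}, $|D_{i,t}|\le2M/\eta$. The periods are independent, so $v^2:=\Var(\sum_{i,t}D_{i,t})=n\sum_t\sigma_{n,t}^2\ge cnT$. With $X_{i,t}=D_{i,t}/v$, we have
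\[
Z=\sum_{i,t}X_{i,t},\qquad\Var(Z)=1,\qquad|X_{i,t}|\le\frac{\beta}{\sqrt{nT}}.
\]
We apply Lemma~\ref{lem:mgf} to $Z$ with two choices of summands.

\emph{Single observations.} The disjoint union of the $T$ graphs of the periods is a dependency graph for $(X_{i,t})$. Indeed, take disjoint sets $A$ and $B$ with no edge between them. Their parts in any one period are independent, and the periods are mutually independent, so all $2T$ parts are mutually independent. For this graph we can take $L=\beta(d_n+1)/\sqrt{nT}$. There are at most $nT(d_n+1)$ pairs $a\sim b$, so $Q\le\beta^2(d_n+1)$.

\emph{Period totals.} The $T$ variables $\sum_iX_{i,t}$ are independent, so the graph with no edges is a dependency graph for them. We can take $L=\beta n/\sqrt{nT}$, and $Q=\Var(Z)=1$.

One of these choices has $LQ\le\delta$, which proves \eqref{eq:main}. The first condition in \eqref{eq:rate} implies the second. The second implies $\delta\to0$, because $\min\{(d_n+1)^2,n\}\le4\min\{d_n^2,n\}+1$ and $nT\to\infty$. Hence $\E e^{\theta Z}\to e^{\theta^2/2}$ for every real $\theta$, and the continuity theorem completes the proof.
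\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mixed}]
The variables $D_{i,t}/\sqrt{\Var(D_{\mathcal I})}$ are bounded by $\beta/\sqrt N$. Lemma~\ref{lem:mgf} applies with $L=\beta q/\sqrt N$ and $Q\le\beta^2q$. Thus $LQ\le\beta^3q^2/\sqrt N\to0$, and normality follows as above.

In case (i), take $N=n$ and $q=d_n+1$.

In case (ii), join distinct observations $(i,t)$ and $(j,t')$ when $|i-j|\le s$, so that $N=nT$ and $q=(2s+1)T$. Given disjoint sets $A$ and $B$ with no edge between them, list the units occurring in $A\cup B$ in increasing order, and cut the list at every gap larger than $s$. Each piece meets only one of $A$ and $B$. By $s$-dependence, the exposure paths in each piece are independent of those in all earlier pieces taken together. The pieces are therefore mutually independent, and Definition~\ref{def:graph} holds.

In case (iii), join observations in the same group whose periods differ by at most one, so that $N=nrT$ and $q=3r$. Disjoint sets with no edge between them depend on disjoint collections of the independent group-by-period assignment vectors.
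\end{proof}

\section{Examples concerning the hypotheses}\label{app:examples}

These examples support Remark~\ref{rem:reading} and are not used in the proofs. It is classical that pairwise independence does not imply a central limit theorem \citep{jansonpair}, and the constructions with products of signs are standard. In the setting of experiments, \citet[Appendix~A.5]{kandiros} also distinguish pairwise dependency graphs from those used in limit theorems.

In all the examples, $H_{i,t}=W_{i,t}$, $k=1$ and $k'=0$. Each $\zeta_{i,t}=2W_{i,t}-1$ is a fair sign, and $Y_{i,t}(0)=Y_{i,t}(1)=y_t/2$. Then $D_{i,t}=y_t\zeta_{i,t}$. Unless stated otherwise, $y_t=1$ and the periods are mutually independent.

The first two examples use the $2^\ell-1$ products over nonempty subsets of independent fair signs $e_1,\dots,e_\ell$. These products are pairwise independent fair signs. Their sum is $\prod_j(1+e_j)-1$, which equals $-1$ with probability $1-2^{-\ell}$.

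\begin{enumerate}
\item \emph{A pairwise dependency graph.} Let $n=2^\ell-1$, and use a fresh family of these products in each period. The graph joining dependent pairs has no edges, and $\sigma_{n,t}^2=1$. Yet for any $T=o(n)$, we have $Z=-\sqrt{T/n}$ with probability at least $1-T/(n+1)$. So $Z\to0$ in probability.

\item \emph{Pairwise independent periods.} Let $T=2^\ell-1$ with $n/T\to0$, and give every unit the $t$-th product in period $t$. Then $\sigma_{n,t}^2=n$, but $Z=-1/\sqrt T$ with probability $1-1/(T+1)$.

\item \emph{A degree bound for late periods only.} Let $T=n$. Give all units one common sign $e$ in the first period, and independent signs afterwards. The degree is zero for every $t\ge2$, and $\sigma_{n,t}^2\ge1$ for all $t$. However, $Z$ converges in distribution to $(e+G)/\sqrt2$, where $G$ is standard normal and independent of $e$. This limit has fourth moment $5/2$, so it is not standard normal.

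\item \emph{A variance bound for each period separately.} Give all units one common sign in each period, and take $y_t=2^{-t}$. For each fixed $t$, $\sigma_{n,t}^2=n4^{-t}\to\infty$ as $n\to\infty$. Nevertheless $|Z|\le2$ for all $n$ and $T$, so there is no standard normal limit even when $n/T\to0$.
\end{enumerate}

\end{document}
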